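# Orthonormal Polynomials Can Grow at Any Subpolynomial Rate Almost Everywhere, with Applications to Schrödinger Operators and Density Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** We show that the orthonormal polynomials of an almost everywhere positive weight on $(-1,1)$ can exceed any prescribed sequence $n^{o(1)}$ infinitely often, at almost every point. No fixed power of $n$ is possible. The same growth occurs for eigenfunctions on the absolutely continuous spectrum of discrete Schrödinger operators, with potentials which are limit periodic, or of order $n^{-1/2+\delta}$ for any given $\delta>0$. Unbounded eigenfunctions already occur when the sum of squares of the potential diverges arbitrarily slowly. As an application we consider orthogonal polynomial density estimators of the usual degree, when the ratio of density to weight has Hölder smoothness $\beta$. At almost every point their rate of strong consistency is $n^{-\beta/(2\beta+1)+o(1)}$, and no single choice of the $o(1)$ serves for all weights and densities.

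## 1. Introduction and Summary

Let $w$ be a probability density on $(-1,1)$, with orthonormal polynomials $p_0,p_1,\ldots$. Given independent observations $X_1,X_2,\ldots$ from a density $f$, the associated estimator of $f(x)$ is

$$\hat f_n(x)=w(x)\,n^{-1}\sum_{i=1}^n K_m(x,X_i),\qquad K_m(x,y)=\sum_{j=0}^m p_j(x)p_j(y),\tag{1}$$

where $m=m(n)$. Hall [7] proved a law of the iterated logarithm for $\hat f_n(x)-E\hat f_n(x)$ in the Legendre case, and left the bias to classical analysis. Both parts of this programme use the boundedness of the sequence $p_m(x)$ at an interior point. Through the Christoffel-Darboux formula, that sequence measures the influence on $\hat f_n(x)$ of what happens far from $x$. For a general weight we are led to ask how fast it can grow at a typical point.

At an individual point it can grow nearly as fast as $m^{1/2}$, even if $w$ is bounded below; see Rakhmanov [13] and Aptekarev, Denisov and Tulyakov [2]. At almost every point orthonormality gives $p_m(x)=o(m^{1/2}\log m)$, and Last and Simon [10] have a bound of this kind for all solutions of the recurrence. The Schrödinger conjecture (see [11]) asserted that eigenfunctions are actually bounded almost everywhere on the absolutely continuous spectrum. For potentials of order $n^{-1/2-\delta}$ this follows from the theory of Christ and Kiselev [5] and Remling [14]. For square summable potentials the absolutely continuous spectrum persists (Deift and Killip [6]), and the conjecture becomes a nonlinear form of Carleson's theorem.

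The closest work to ours is that of Avila [3]. He disproved the general conjecture with an almost periodic potential whose eigenfunctions are unbounded for a set of energies of positive measure in the absolutely continuous spectrum. His theorem gives no rate of growth, and his potential does not decay.

We determine which rates of growth can be exceeded almost everywhere. They are exactly the sequences $n^{o(1)}$. We also show that the conjecture fails arbitrarily close to the square summable class, and in particular in $\ell^p$ for every $p>2$. The square summable case itself is not treated here.

All our examples come from one theorem on finite products of matrices, given in Section 2. Section 3 applies it to decaying and to limit periodic potentials. Section 4 applies it to weights on $(-1,1)$, and supplies the matching upper bound. Section 5 returns to the estimator (1).

The construction combines two known devices. The first is a resonant perturbation of size $1/n$, as in von Neumann and Wigner [12]. We give it the odd symmetry of Fejér's example of a divergent Fourier series, so that a resonant solution is magnified by a power and then restored. The second is the slow deformation of a periodic sequence, which we take from Avila. We repeat the perturbation while its frequency sweeps slowly through the spectrum. The proportion of the spectrum lost in a sweep is controlled by the coupling constant alone, while the magnification is a power of the length of the sweep.

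Throughout, $C$ is a positive constant whose value may change from line to line, and "a.e." refers to Lebesgue measure unless another measure is named.

## 2. A Sweeping Theorem for Products of Matrices

For $0<\omega<2\pi$, real $\tau$ and complex $\gamma$, put

$$D=\begin{pmatrix}e^{i\omega/2}&0\\0&e^{-i\omega/2}\end{pmatrix},\qquad \Gamma=\begin{pmatrix}i\tau&\gamma\\ \bar\gamma&-i\tau\end{pmatrix}.$$

Given real numbers $v_1,v_2,\ldots$, define

$$T_n=(e^{v_n\Gamma}D)\cdots(e^{v_1\Gamma}D).$$

These matrices belong to $SU(1,1)$. They preserve the vectors $(Z,\bar Z)'$, and so act on the complex $Z$-plane as real linear maps of determinant one. In this action $D$ is the rotation through $\omega/2$. We use the operator norm, for which $\|T_n^{-1}\|=\|T_n\|$.

**Theorem 1.** *Let $0<\sigma<\frac12$. There exist $c>0$ and $A_0$, depending only on $\sigma$, such that for all integers $R\ge A\ge A_0$ there is a real sequence $v_1,\ldots,v_\ell$, with*

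$$\ell\le 20A^3R^2,\qquad |v_n|\le 1/R,\tag{2}$$

*having the following property. Whenever*

$$|\tau|\le\sigma^{-1},\quad \sigma\le|\gamma|\le\sigma^{-1},\quad |\sin\omega|\ge\sigma,\quad |\sin[(AR+\tfrac12)\omega]|\ge\sigma,\tag{3}$$

*we have*

$$\|T_\ell\|\le1+\sigma\qquad\text{and}\qquad \max_{n\le\ell}|T_nZ|\ge A^c|Z|\quad\text{for all }Z.\tag{4}$$

The last two conditions in (3) exclude a set of $\omega$ of measure at most $4\pi\sigma$, however large $A$ and $R$ may be.

*Proof of Theorem 1.* Constants in this proof, including those implied by $O$, depend only on $\sigma$. We use a coupling constant $0<\kappa\le\sigma/2$. It will be fixed small, depending on $\sigma$, and $A_0$ will then be taken large.

Put $N=AR$, $\langle n\rangle=|n|+R$ and $\nabla u(n)=u(n)-u(n-1)$. Choose a smooth function $0\le\chi\le1$, equal to one on $[2,A/4]$ and zero outside $[1,A/2]$, with $|\chi^{(j)}(t)|\le Ct^{-j}$ for $j=1,2$. Let $\eta(n)=\chi(|n|/R)/n$, with $\eta(0)=0$. Then $\eta$ is odd, and

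$$|\nabla^j\eta(n)|\le C\langle n\rangle^{-1-j}\quad(j=0,1,2),\qquad \Lambda=\sum_{n>0}\eta(n)\ge\log A-C.$$

The *block of frequency* $s$ is the sequence $\kappa\eta(n)\cos ns$, $-N\le n\le N$. Define

$$Y_n=\kappa\eta(n)\cos(ns)\,D^{-n}\Gamma D^n,\qquad B(s)=e^{Y_N}\cdots e^{Y_{-N}},\qquad U(s)=e^{Y_0}\cdots e^{Y_{-N}}.$$

The product of the factors $e^{v\Gamma}D$ over the block is $D^NB(s)D^{N+1}$. The product up to its centre is $U(s)D^{N+1}$.

We allow $s$ to be complex, in the rectangle

$$\mathcal R=\{s:\ \sigma/4\le\operatorname{Re}s\le2\pi-\sigma/4,\ |\operatorname{Im}s|\le1/N\}.$$

For $j=1,2$ let $d_j$ be the distance of the pair $\omega\pm j\operatorname{Re}s$ from $2\pi\mathbb Z$. Put

$$\rho(s)=[1+R\min(d_1,d_2)]^{-2},\qquad S=\frac12\begin{pmatrix}0&\gamma\\ \bar\gamma&0\end{pmatrix}.$$

**Lemma 1.** *For $s\in\mathcal R$ we have $B(s)=I+O(\kappa)$, and the off-diagonal entries of $B(s)$ are $O(\kappa\rho(s))$. If $s$ is real and $|s-\omega|\le1/N$, then*

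$$U(s)=e^{-\kappa\Lambda S}[I+O(\kappa)].\tag{5}$$

*Proof.* Write $d=d_1$, and expand

$$Y_n=\kappa\eta(n)\sum_\lambda\Gamma_\lambda e^{in\lambda}.$$

There are six terms. The matrix $\Gamma_\lambda$ is diagonal for $\lambda=\pm s$, strictly upper triangular for $\lambda=\pm s-\omega$, and strictly lower triangular for $\lambda=\pm s+\omega$. The exponentials are bounded for $|n|\le N+1$.

If $d>0$, the numbers $k_\lambda=(1-e^{-i\lambda})^{-1}$ are $O(1/d)$. In the manner of Harris and Lutz [8] we remove the oscillation by means of

$$W_n=\kappa\sum_\lambda\Gamma_\lambda e^{in\lambda}\,[k_\lambda\eta(n)-k_\lambda^2e^{-i\lambda}\nabla\eta(n)].\tag{6}$$

Direct calculation gives

$$\nabla W_n=Y_n-\kappa\sum_\lambda\Gamma_\lambda e^{i(n-2)\lambda}k_\lambda^2\nabla^2\eta(n)=Y_n+O(\kappa d^{-2}\langle n\rangle^{-3}).$$

When $d\langle n\rangle\ge1$ we also have $W_n=O(\kappa d^{-1}\langle n\rangle^{-1})$.

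For matrices $W$ and $Y$ in a bounded set,

$$e^{-W}e^Ye^{W-Y}=I+\tfrac12[Y,W]+O\big(\|Y\|\,\|W\|(\|Y\|+\|W\|)\big).$$

Here the form of the remainder follows because the left side equals $I$ if either matrix vanishes. Hence for $d\langle n\rangle\ge1$,

$$e^{-W_n}e^{Y_n}e^{W_{n-1}}=I+Q_n+O(\kappa d^{-2}\langle n\rangle^{-3}),\tag{7}$$

where

$$Q_n=\tfrac12\kappa^2\eta(n)^2\sum_{\lambda,\lambda'}k_{\lambda'}[\Gamma_\lambda,\Gamma_{\lambda'}]e^{in(\lambda+\lambda')}=O(\kappa^2d^{-1}\langle n\rangle^{-2}).$$

Suppose first that $Rd\ge1$. Then (7) holds throughout the block, and $W_N=W_{-N-1}=0$. Multiplying, we obtain

$$B(s)=I+\sum_nQ_n+O(\kappa(Rd)^{-2})=I+O(\kappa).$$

A commutator in $Q_n$ has an off-diagonal entry only when one of its factors is diagonal and the other is not. Then $\lambda+\lambda'$ is $\pm\omega$ or $\pm\omega\pm2s$, and summation by parts gives

$$\Big|\sum_n\eta(n)^2e^{in(\lambda+\lambda')}\Big|\le Cd_2^{-1}\sum_n|\nabla(\eta^2)(n)|\le Cd_2^{-1}R^{-2}.$$

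So the off-diagonal entries of $B(s)$ are both $O(\kappa)$ and $O(\kappa[R\min(d_1,d_2)]^{-2})$, as required.

Suppose now that $Rd<1$. Then $\rho\ge\frac14$, so for $B(s)$ we need only prove $B(s)=I+O(\kappa)$. The block is unchanged if $s$ is replaced by $2\pi-s$. We may therefore assume that $t=s-\omega$ satisfies $|\operatorname{Re}t|=d$. Put $\nu=\min(N,\lfloor1/d\rfloor)$, with $\nu=N$ if $d=0$. Then $R\le\nu\le R^2$ and $|t|\nu\le2$. By (7), the products of the $e^{Y_n}$ over $\nu<n\le N$ and over $-N\le n<-\nu$ are each $I+O(\kappa)$.

On the remaining range use $\tilde W_n$, defined as in (6) but omitting the two terms with $\lambda=\pm t$. The other four numbers $k_\lambda$ are bounded, because $|\sin\omega|\ge\sigma$. So $\tilde W_n=O(\kappa/\langle n\rangle)$. The omitted terms of $Y_n$ add up to $\kappa\eta(n)S+O(\kappa|t|)$. Expanding to first order, we find for $|n|\le\nu$ that

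$$e^{-\tilde W_n}e^{Y_n}e^{\tilde W_{n-1}}=e^{\kappa\eta(n)S}+E_n,\qquad \|E_n\|\le C\kappa(|t|+\langle n\rangle^{-2}).$$

Let $H_n=\exp\big(\kappa S\sum_{j=-\nu}^n\eta(j)\big)$, with $H_{-\nu-1}=I$. Then

$$e^{\kappa\eta(n)S}+E_n=H_n(I+H_n^{-1}E_nH_{n-1})H_{n-1}^{-1}.$$

Since $\eta$ is odd, the sum in $H_n$ has modulus at most $1+\log(2\nu/\langle n\rangle)$. Also $\kappa\|S\|\le\frac14$. Consequently

$$\sum_{|n|\le\nu}\|H_n^{-1}E_nH_{n-1}\|\le C\kappa\sum_{|n|\le\nu}(\nu/\langle n\rangle)^{1/2}(|t|+\langle n\rangle^{-2})\le C\kappa(|t|\nu+\nu^{1/2}R^{-3/2})\le C\kappa.$$

It follows that for $|n|\le\nu$,

$$e^{Y_n}\cdots e^{Y_{-\nu}}=e^{\tilde W_n}H_n[I+O(\kappa)]e^{-\tilde W_{-\nu-1}}.\tag{8}$$

Oddness gives $H_\nu=I$, and so $B(s)=I+O(\kappa)$. If $|t|\le1/N$ then $\nu=N$, $\tilde W_0=\tilde W_{-N-1}=0$ and $H_0=e^{-\kappa\Lambda S}$. Thus (5) is the case $n=0$ of (8). ∎

We now let the frequency move. Put $\Delta=1/(AN)$, $s_j=\sigma/2+j\Delta$ and $J=\lfloor(2\pi-\sigma)/\Delta\rfloor$. Write $M(s)=D^{2N+1}B(s)$ and $\psi=(N+\frac12)\omega$, so that $|\sin\psi|\ge\sigma$.

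**Lemma 2.** *If $\kappa$ is sufficiently small, then $\|M(s_j)\cdots M(s_1)\|=1+O(\kappa)$ uniformly in $j\le J$.*

*Proof.* Associate with $M(s)$ the Möbius map $\mathcal M_s(z)=(az+b)/(b^*z+a^*)$, whose coefficients are the entries of $M(s)$. They are analytic in $s$. By Lemma 1, on $\mathcal R$ we have

$$a=e^{i\psi}+O(\kappa),\qquad a^*=e^{-i\psi}+O(\kappa),\qquad b,\,b^*=O(\kappa\rho).$$

In particular $|a^*-a|\ge\sigma$. The fixed point equation $b^*\xi^2+(a^*-a)\xi=b$ therefore has an analytic solution $\xi(s)=O(\kappa\rho(s))$. The derivative of $\mathcal M_s$ at this point is

$$\vartheta(s)=(b^*\xi+a^*)^{-2}=e^{2i\psi}+O(\kappa),$$

and so $|\vartheta-1|\ge\sigma$.

On a disc of radius $1/N$ the function $\rho$ changes by at most a bounded factor. For real $s\in[\sigma/3,2\pi-\sigma/3]$, Cauchy's inequalities give

$$\xi'=O(\kappa\rho N),\qquad \xi''=O(\kappa\rho N^2),\qquad \vartheta'=O(N).$$

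Define $\zeta=\xi+\Delta\xi'/(\vartheta-1)$, which is $O(\kappa)$. Since $N\Delta=1/A$, Taylor's theorem yields

$$\mathcal M_s(\zeta(s))=\xi+\vartheta(\zeta-\xi)+O(|\zeta-\xi|^2)=\zeta(s)+\Delta\xi'(s)+O(\kappa\rho A^{-2}),$$

$$\zeta(s+\Delta)=\zeta(s)+\Delta\xi'(s)+O(\kappa\rho A^{-2}).$$

Moreover $\sum_{j\le J}\rho(s_j)\le C/(R\Delta)=CA^2$. Hence

$$\sum_{j\le J}|\mathcal M_{s_j}(\zeta(s_j))-\zeta(s_{j+1})|=O(\kappa).$$

For real $s$ the map $\mathcal M_s$ is an isometry of the unit disc in the hyperbolic metric. Near the origin this metric is comparable to the Euclidean one. By the triangle inequality, $\mathcal M_{s_j}\circ\cdots\circ\mathcal M_{s_1}$ sends $\zeta(s_1)$ to within $O(\kappa)$ of $\zeta(s_{j+1})$. So it sends $0$ to a point of modulus $r=O(\kappa)$. The corresponding matrix has norm $[(1+r)/(1-r)]^{1/2}$. ∎

To finish the proof of Theorem 1, form $v$ by placing the blocks of frequencies $s_1,\ldots,s_J$ end to end. Then $\ell=J(2N+1)\le6\pi A^3R^2$, and (2) holds. The product over the first $j$ blocks is

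$$D^{-N-1}M(s_j)\cdots M(s_1)D^{N+1}.$$

For small $\kappa$ the first part of (4) follows from Lemma 2.

At the centre of the $j$th block, $T_nZ=U(s_j)Z^{(j)}$, where $Z^{(j)}=M(s_{j-1})\cdots M(s_1)D^{N+1}Z$. Choose $j$ so that $s_j\le\omega\le s_{j+1}$. Then (5) applies to both of these frequencies. The map $e^{-\kappa\Lambda S}$ is symmetric, and expands a certain axis by the factor $e^{\kappa\Lambda|\gamma|/2}$.

By Lemma 2, $|Z^{(j)}|\ge\frac12|Z|$. By Lemma 1, $Z^{(j+1)}=e^{i\psi}Z^{(j)}+O(\kappa|Z|)$. Since $|\cos\theta|+|\cos(\theta+\psi)|\ge|\sin\psi|$ for all $\theta$, one of these two vectors has a component of size at least $(\sigma/4-C\kappa)|Z|$ along the expanding axis. For small $\kappa$ we conclude from (5) that

$$\max_n|T_nZ|\ge C^{-1}A^{\kappa\sigma/2}|Z|.$$

This gives the second part of (4), with $c=\kappa\sigma/4$ and $A_0$ large. ∎

## 3. Schrödinger Operators

Consider the equation

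$$u_{n+1}+u_{n-1}+V_nu_n=Eu_n,\qquad n\ge1.\tag{9}$$

Its left side, with $u_0=0$, defines an operator on $\ell^2(\mathbb N)$. Let $\mu$ be the spectral measure of the first coordinate vector. We fix a positive sequence $\varepsilon_n\to0$ and a function $h$ such that

$$h\text{ is nondecreasing},\qquad 1\le h(n)\le n,\qquad h(n)\to\infty.\tag{10}$$

**Theorem 2.** *There is a real potential satisfying*

$$|V_n|\le h(n)\,n^{-1/2}\quad\text{and}\quad\sum_{j\le n}V_j^2\le h(n)\qquad\text{for all }n,\tag{11}$$

*with the following properties. On $[-2,2]$ the measure $\mu$ is absolutely continuous, with an a.e. positive density. For a.e. $E\in[-2,2]$, every nonzero solution of* (9) *satisfies*

$$\limsup_{n\to\infty}|u_n|/h(n)^{\varepsilon_n}=\infty.$$

Taking $h(n)=n^\delta$, we obtain any prescribed subpolynomial growth with $|V_n|\le n^{-1/2+\delta}$. Taking $h$ to increase slowly, we obtain a.e. unbounded solutions with $V\in\ell^p$ for all $p>2$, and with $\sum V_j^2$ diverging as slowly as we please.

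*Proof.* It suffices to treat real solutions. Put $E=2\cos\theta$, $0<\theta<\pi$, and define $Z_n$ by $u_n=\operatorname{Re}Z_n$ and $u_{n+1}=\operatorname{Re}(e^{i\theta}Z_n)$. Equation (9) becomes

$$Z_n=e^{i\theta}Z_{n-1}+\frac{iV_n}{\sin\theta}\operatorname{Re}(e^{i\theta}Z_{n-1}).$$

This says that $Z_n=e^{V_n\Gamma}DZ_{n-1}$, with $\omega=2\theta$, $\tau=1/(2\sin\theta)$ and $\gamma=i\tau$; note that $\Gamma^2=0$. The first two conditions in (3) now follow from the third.

We use one standard fact (see [17]). If $V$ vanishes beyond site $n$, then on $[-2,2]$ the spectral measure is absolutely continuous, with density $(\pi\sin\theta\,|Z_n|^2)^{-1}$. Here $Z_n$ belongs to the solution with $u_0=0$, $u_1=1$.

We construct $V$ in stages, starting with $n_0=0$. Suppose it is defined up to $n_{k-1}$. Let $\mu_{k-1}$ be the spectral measure obtained on continuing it by zeros, and $w_{k-1}$ its density on $[-2,2]$. Choose $\sigma_k\le2^{-k-1}$ so small that every set of $\omega$ of measure at most $4\pi\sigma_k$ corresponds to a set of $\mu_{k-1}$-measure at most $2^{-k}$. Let $c_k$ be the exponent provided by Theorem 1.

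There are arbitrarily large integers $r$ with $h(3r)\le h(r)^2$, since otherwise $h$ would grow faster than any power. For such an $r$ put

$$A=\lfloor h(r)^{1/8}\rfloor,\qquad R=\lfloor r^{1/2}A^{-2}\rfloor\ge A.$$

When $r$ is large Theorem 1 applies, and $\ell\le r$. Set $n_k=2r$ and $V_{r+j}=v_j$ for $1\le j\le\ell$. Set $V_n=0$ elsewhere in $(n_{k-1},n_k]$. The new terms are at most $2A^2r^{-1/2}$ in modulus, and their squares add up to at most $20A^3$. So (11) is preserved if $r$ is large.

We make two further demands on $r$. The first is that

$$A^{c_k}\ge k\,h(3r)^{\varepsilon_n}\qquad\text{for all }n\ge r/3,\tag{12}$$

which is possible because $h(3r)\le(2A)^{16}$. The second is that every probability measure on $[-3,3]$ sharing its first $r$ moments with $\mu_{k-1}$ should give $[-2,2]$ mass at most $\int w_{k-1}+2^{-k}$. This is possible by the portmanteau theorem. The final measure $\mu$ has those moments, so

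$$\mu[-2,2]\le\int w_{k-1}+2^{-k}.\tag{13}$$

By the Borel-Cantelli lemma, a.e. $E$ satisfies (3) at all but finitely many stages. For such $E$ and any nonzero solution, the first part of (4) shows that $|Z_{n_k}|$ has a finite positive limit. The second part, with (12), gives the asserted growth, since $|Z_n|\le C(\theta)\max(|u_n|,|u_{n+1}|)$.

In particular $w_k$ converges a.e. to a positive function $w$. As $\mu_k\to\mu$ weakly, $\mu$ dominates $(\inf_{j\ge k}w_j)\,dE$ for every $k$, and hence dominates $w\,dE$. Wherever (3) holds at stage $k$ we have $w_k\ge(1-2\sigma_k)w_{k-1}$. Therefore

$$\int(w_{k-1}-w_k)^+\le2^{1-k}.\tag{14}$$

It follows that $\int w\ge\int w_k-2^{1-k}$. By (13), $\mu[-2,2]\le\int w$, and so $\mu=w\,dE$ on $[-2,2]$. ∎

Theorem 1 applies equally over a periodic background. This leads to an almost periodic example of the kind found by Avila [3], now with a rate. A sequence is called limit periodic if it is a uniform limit of periodic sequences.

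**Theorem 3.** *There is a limit periodic potential $V$ whose operator on $\ell^2(\mathbb Z)$ has purely absolutely continuous spectrum, and which has the following property. For almost every $E$ with respect to the spectral measure, some solution of* (9) *satisfies*

$$\limsup_{n\to\infty}|u_n|/n^{\varepsilon_n}=\infty.$$

*For the same $E$, such a solution also exists when $V$ is replaced by any uniform limit of its translates.*

*Proof.* For a periodic potential let $\mu$ now be the sum of the spectral measures of the coordinate vectors at $0$ and $1$. We recall some Floquet theory [17]. The measure $\mu$ has mass 2, is absolutely continuous, and is carried by the bands on which the transfer matrix over a period is elliptic. Its density is $(1+|z|^2)/(2\pi\operatorname{Im}z)$, where $z=z(E)$ is the fixed point of that matrix in the upper half plane. The logarithm of this density is a Lipschitz function of $z$ in the hyperbolic metric.

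Begin with the zero potential. At stage $k$ we are given a potential of period $L$, with measure $\mu_{k-1}$. Put $\delta=2^{-k}$. On the bands a change of coordinates $P(E)$, of determinant one, turns the transfer matrix over a period into $\pm D$. The angle $\omega(E)$ is piecewise analytic and strictly monotone. Adding $v$ to the potential at the last site of a period multiplies $\pm D$ on the left by $e^{v\Gamma}$. Here $\Gamma=\Gamma(E)$ is nilpotent and nonzero, so $\gamma\ne0$.

For a.e. $E$ the number $\omega/\pi$ is irrational. By equidistribution we can choose $r_0$ so that, outside a set of $\mu_{k-1}$-measure $\delta$ and for every real $\psi$, at most $2\delta r_0$ of the integers $1\le r\le r_0$ satisfy $|\sin(\psi+r\omega/2)|<\delta$. Next choose $\sigma$ so small that, whatever $A$ and $R$, the conditions (3) and $\|P\|\le\sigma^{-1}$ hold outside a set of $\mu_{k-1}$-measure $\delta$.

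Apply Theorem 1 with $R=A$ large. Add $v_j$ at the site $jL$ for $1\le j\le\ell$, append $r$ unchanged periods, and extend periodically. In the coordinates $P$ the new transfer matrix over a period is $\pm D^rT_\ell$. By (4), $T_\ell$ is within $\sigma$ of a rotation through some angle $\psi(E)$.

Averaging over $r\le r_0$, we can choose $r$ so that $|\sin(\psi+r\omega/2)|\ge\delta$ outside a further set of measure $4\delta$. Call $E$ good if it avoids all three exceptional sets. If $\sigma$ was chosen small enough in terms of $\delta$, then for good $E$ the new matrix is elliptic, and its fixed point is within hyperbolic distance $\delta$ of the old one. Both measures have mass 2, so $\|\mu_k-\mu_{k-1}\|\le C2^{-k}$ in total variation, with $C$ absolute.

The potential changes by at most $1/A$ at this stage. We make these changes sum to at most 1. The limit $V$ is then limit periodic, and its measure $\mu$ is the limit of $\mu_k$ in total variation. Hence the spectrum is purely absolutely continuous, and $\mu$-almost every $E$ is good at all large stages.

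For large $A$ the new period $L_k$ is at most $A^6$. For good $E$, some transfer matrix over at most $L_k$ consecutive sites has norm at least $\sigma^2A^c$. Make all later changes so small that together they alter such matrices by at most 1 in norm, for $|E|\le3$. In every translate of $V$ there is then a stretch within $[1,2L_k]$ whose matrix has norm at least $\sigma^2A^c-1$. The same is true in every uniform limit of translates.

That matrix is a quotient of two transfer matrices starting from the origin. One of them has norm at least $(\sigma^2A^c-1)^{1/2}$. We take $A$ so large that this exceeds $k\max_{n\le2A^6+1}n^{\varepsilon_n}$. One of the two basic solutions then has the asserted growth. ∎

## 4. Orthonormal Polynomials

A probability density $w$ on $(-1,1)$ corresponds, through $x=\cos\theta$, to an even probability measure on the unit circle. Let $\varphi_n$ be the orthonormal polynomials of that measure. They satisfy Szegő's recurrence

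$$\varphi_{n+1}=(1-\alpha_n^2)^{-1/2}(z\varphi_n-\alpha_n\varphi_n^*),\qquad \varphi_n^*(z)=z^n\varphi_n(1/z),$$

with $-1<\alpha_n<1$. Szegő's condition on $w$ is equivalent to $\sum\alpha_n^2<\infty$. For these facts and those quoted below, see [15] and [16].

**Theorem 4.** *Let $0<\varepsilon_n\to0$ and let $h$ satisfy* (10). *There is an a.e. positive probability density $w$ on $(-1,1)$ such that $\sum_{j<n}\alpha_j^2\le h(n)$ for all $n$, $\alpha_n\to0$, and*

$$\limsup_{n\to\infty}|p_n(x)|/h(n)^{\varepsilon_n}=\infty\qquad\text{for a.e. }x\in(-1,1).$$

The choice $h(n)=n$ gives any prescribed subpolynomial growth.

*Proof.* Put $\alpha_{n-1}=-\tanh V_n$ and $Z_n=e^{-in\theta/2}\varphi_n(e^{i\theta})$. The recurrence becomes $Z_n=e^{V_n\Gamma}DZ_{n-1}$, with $\omega=\theta$, $\tau=0$ and $\gamma=1$. If $V$ vanishes beyond site $n$, the measure on the circle has the Bernstein-Szegő density $(2\pi|Z_n|^2)^{-1}$. In particular,

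$$\int_0^{2\pi}|Z_n|^{-2}\,d\theta=2\pi.\tag{15}$$

Carry out the induction in the proof of Theorem 2 with these densities as the $w_k$, omitting the demand on moments. Each has integral one, so (14) shows that they converge in $L^1$. As before the limit is a.e. positive. It is even and has the recurrence coefficients $\alpha_n$. These tend to zero, because $R\to\infty$ from stage to stage. Let $w$ be the corresponding density on $(-1,1)$.

Szegő's formula states that

$$p_m(\cos\theta)=[2/(1-\alpha_{2m-1})]^{1/2}\operatorname{Re}Z_{2m}.\tag{16}$$

Since $V_n\to0$ we have $Z_{n+1}=e^{i\theta/2}Z_n+o(|Z_n|)$, uniformly in $\theta$. Hence for $0<\theta<\pi$, large $n$ and $m=\lfloor n/2\rfloor$,

$$|Z_n|\le C(\theta)\max(|p_m(\cos\theta)|,|p_{m+1}(\cos\theta)|).$$

The growth now follows from (4) and (12). ∎

We next show that the growth $n^{o(1)}$ in Theorems 2–4 cannot be raised to a power. Let $\mu$ be any probability measure on the line with compact, infinite support. Let $p_n$ be its orthonormal polynomials, and put

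$$q_n(z)=\int\frac{p_n(t)-p_n(z)}{t-z}\,d\mu(t).$$

The sequences $p_n(x)$ and $q_n(x)$ span the solutions of the three term recurrence.

**Theorem 5.** *For a.e. $x$ with $\mu'(x)>0$, and every $\varepsilon>0$,*

$$|p_n(x)|+|q_n(x)|=O(n^\varepsilon)\qquad\text{and}\qquad\int|K_n(x,t)|\,d\mu(t)=O(n^\varepsilon).$$

We have not found this bound in print, and include a proof. Estimates of a similar kind, uniform in the degree, were obtained by Bessonov and Denisov [4] for the Szegő class. The passage from complex to real arguments follows Jitomirskaya and Last [9].

*Proof.* Let $F(z)=\int(t-z)^{-1}d\mu(t)$. By orthogonality,

$$q_n+Fp_n=\int\frac{p_n(t)}{t-z}\,d\mu(t),\qquad G_n=p_n(q_n+Fp_n)=\int\frac{p_n(t)^2}{t-z}\,d\mu(t).$$

Also $F_n=-q_n/p_n$ is the corresponding transform of the Gauss quadrature measure [1]. For a.e. $x$ with $\mu'(x)>0$, the limit $\zeta=F(x+i0)$ exists, has positive imaginary part, and is the approximate limit of $F(t+i0)$ as $t\to x$. Fix such an $x$, and define

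$$\Phi_n=G_n\,(\bar\zeta-F_n)=(q_n+Fp_n)(q_n+\bar\zeta p_n).$$

In the upper half plane $G_n$ has argument in $(0,\pi)$, and $\bar\zeta-F_n$ has argument in $(-\pi,0)$. So $\log\Phi_n$ is analytic there, with imaginary part bounded by $\pi$.

On the real line $G_n=p_n^2(F-F_n)$, and $F_n$ is real. Where $|F(t+i0)-\zeta|\le\frac12\operatorname{Im}\zeta$, the boundary argument of $\Phi_n$ is therefore a.e. that of $1+(F-\zeta)/(\zeta-F_n)$. Thus, uniformly in $n$,

$$|\arg\Phi_n(t+i0)|\le C\min(1,|F(t+i0)-\zeta|)\qquad\text{a.e.}$$

Differentiating the Poisson representation, we get

$$y\,|(\log\Phi_n)'(x+iy)|\le\frac1\pi\int\frac{y\,|\arg\Phi_n(t+i0)|}{(t-x)^2+y^2}\,dt.$$

The right side is at most $\pi$, and tends to zero with $y$, uniformly in $n$. Since $\Phi_n=(q_n+Fp_n)^2+(\bar\zeta-F)G_n$, we also have $|\Phi_n(x+i)|\le C$. Integrating in $y$, we obtain

$$|\Phi_n(x+iy)|\le Cy^{-\varepsilon},\qquad 0<y\le1,\tag{17}$$

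where $C$ depends on $x$ and $\varepsilon$ but not on $n$.

Write $e_n^2=p_n(x)^2+q_n(x)^2$ and $\Sigma_n=\sum_{j<n}e_j^2\ge1$. For $u=p$ or $u=q$, variation of parameters [1] gives

$$u_n(z)=u_n(x)+(z-x)\sum_{j<n}[q_n(x)p_j(x)-p_n(x)q_j(x)]\,u_j(z).$$

Take $z=x+i\delta/\Sigma_n$ with $\delta\le\frac12$. By induction, $|u_j(z)-u_j(x)|\le2\delta e_j$ for $j\le n$. If $\delta$ is small, depending only on $x$, both $q_n+Fp_n$ and $q_n+\bar\zeta p_n$ then have modulus at least $e_n/C$ at $z$. By (17), $e_n^2\le C\Sigma_n^\varepsilon$. The case $\varepsilon=\frac12$ gives $\Sigma_n\le Cn\Sigma_n^{1/2}$, so $\Sigma_n=O(n^2)$. The first assertion follows.

Next, $|G_n|\le|\Phi_n|/\operatorname{Im}\zeta$. So (17) implies

$$\int_{|t-x|\le y}p_n^2\,d\mu\le2y\operatorname{Im}G_n(x+iy)\le Cy^{1-\varepsilon}.$$

Similarly $\mu[x-y,x+y]\le Cy$. Recall the Christoffel-Darboux formula

$$(x-t)K_n(x,t)=a_{n+1}[p_{n+1}(x)p_n(t)-p_n(x)p_{n+1}(t)],\tag{18}$$

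where the recurrence coefficients $a_n$ are bounded. By the Cauchy-Schwarz inequality, each range $y/2<|t-x|\le y$ with $1/n\le y\le1$ contributes $O(n^{2\varepsilon})$ to $\int|K_n(x,t)|\,d\mu(t)$. So does the range $|t-x|>1$. The range $|t-x|\le1/n$ contributes at most $C[K_n(x,x)/n]^{1/2}=O(n^\varepsilon)$. Only $O(\log n)$ ranges are needed, and $\varepsilon$ is arbitrary. ∎

## 5. Orthogonal Polynomial Estimators

Fix $\beta>0$. Let $C^\beta$ be the space of functions on $[-1,1]$ whose derivative of order $k=\lceil\beta\rceil-1$ satisfies a Hölder condition of order $\beta-k$. We consider densities $f=gw$ with $g\in C^\beta$, and the estimator (1) with the usual degree

$$m(n)=\lfloor n^{1/(2\beta+1)}\rfloor.$$

Put $r_n=n^{-\beta/(2\beta+1)}$. In the Legendre case, with $\beta>1$ and at an interior point where $f(x)>0$, Hall's law and the classical bound on the bias give an error which is $O(r_n\log n)$ almost surely (a.s.).

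**Theorem 6.** (i) *Let $w$ be any probability density on $(-1,1)$. For a.e. $x$ with $w(x)>0$, every density $f=gw$ with $g\in C^\beta$, and every $\varepsilon>0$,*

$$\hat f_n(x)-f(x)=O(n^\varepsilon r_n)\quad\text{a.s.}$$

(ii) *Let $0<\varepsilon_n\to0$. There is an a.e. positive probability density $w$ with the following property. For a.e. $x$ there is a density $f=gw$, with $g\in C^\beta$, $g\ge\frac12$ and $g$ constant near $x$, such that*

$$\limsup_{n\to\infty}|\hat f_n(x)-f(x)|/(n^{\varepsilon_n}r_n)=\infty\quad\text{a.s.}$$

So no iterated logarithm, and no power of the logarithm, can replace the factor $n^\varepsilon$ for all weights. In (ii) the density depends on $x$. The statement concerns the degree displayed above, and does not cover degrees selected to suit the weight.

*Proof.* The bias is $w(x)\big[\int K_m(x,y)g(y)w(y)\,dy-g(x)\big]$. The kernel reproduces polynomials of degree $m$. By Jackson's theorem and Theorem 5, the bias is therefore $O(m^{\varepsilon-\beta})$.

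Put $S(n,m)=\sum_{i\le n}[K_m(x,X_i)-EK_m(x,X_i)]$. For $m'<m$,

$$E[S(n,m)-S(n,m')]^2\le n\,(\sup g)\sum_{m'<j\le m}p_j(x)^2.$$

Apply Rademacher-Menshov chaining in $m$, and then Doob's inequality in $n$. This gives

$$E\max_{n\le2^k,\ m\le M}S(n,m)^2\le C\,2^k(\log2M)^2K_M(x,x).$$

Take $M=m(2^k)$. Part (i) follows from Theorem 5, Markov's inequality and the Borel-Cantelli lemma.

For (ii) put $n(m)=\lceil m^{2\beta+1}\rceil$. The degree used at this sample size is $m$. Choose positive $\delta_m\to0$ so that, for large $m$,

$$m^{\delta_m}\ge n(m)^{\varepsilon_{n(m)}}+\log m.$$

Let $w$ be given by Theorem 4, with $h(n)=n$ and the sequence $\delta_m$. For a.e. $x$,

$$\limsup_{m\to\infty}m^{-\delta_m}|p_m(x)|=\infty\qquad\text{and}\qquad K_m(x,x)=O(m\log^2m).\tag{19}$$

The second relation holds because $\sum_{j\ge2}p_j^2/(j\log^2j)$ is integrable with respect to $w$. Fix such an $x$, and a closed interval $\mathcal I\subset(-1,1)$ of positive length which does not contain it.

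We claim that for some $c>0$ and all large $m$,

$$|K_m(x,y)|\ge c\,|p_m(x)|\quad\text{on a subset of }\mathcal I\text{ of measure at least }c.\tag{20}$$

Since $\alpha_n\to0$, the Geronimus relations [15] give $a_m\to\frac12$. In view of (18), it is enough to bound $|P_m|$ below on such a set, where $P_m=bp_m+b'p_{m+1}$, uniformly in real $b,b'$ with $b^2+b'^2=1$. By (16),

$$P_m(\cos\theta)=\sqrt2\operatorname{Re}[(b+b'e^{i\theta})Z_{2m}]+o(|Z_{2m}|).$$

With $\Theta_n=Z_n/\bar Z_n=\varphi_n/\varphi_n^*$, it follows that uniformly in $\theta$,

$$P_m(\cos\theta)^2/|Z_{2m}|^2=|b+b'e^{i\theta}|^2+\operatorname{Re}[(b+b'e^{i\theta})^2\Theta_{2m}]+o(1).\tag{21}$$

Each $\Theta_n$ is analytic and bounded by one in the disc. The recurrence gives $\Theta_{n+k}=z^k\Theta_n+o(1)$ on the circle, for fixed $k$. So every Fourier coefficient of $\Theta_n$ tends to zero, and $\Theta_n\to0$ weakly.

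Also $|b+b'e^{i\theta}|^2\ge1-|\cos\theta|$. Thus the left side of (21) is uniformly bounded, while its integral over the arc corresponding to $\mathcal I$ is eventually bounded away from zero. It therefore exceeds a positive constant on a subset of the arc whose measure is bounded below. By (15), $|Z_{2m}|$ exceeds a positive constant on at least half of that subset. This proves (20).

Let $\mathcal B$ be the Banach space of functions in $C^\beta$ which vanish outside $\mathcal I$. On it define

$$\mathcal L_m(u)=\int K_m(x,y)u(y)w(y)\,dy.$$

The polynomial $K_m(x,\cdot)$ has at most $m$ zeros. Smooth its sign within distance $c/(12m)$ of these zeros and of the ends of $\mathcal I$. We obtain $u_m\in\mathcal B$, of norm $O(m^\beta)$, such that $u_mK_m(x,\cdot)\ge0$, and $|u_m|=1$ on $\mathcal I$ outside a set of measure $c/2$. Since $w>0$ a.e., its integral over sets of measure at least $c/2$ is bounded below. So (20) gives

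$$\|\mathcal L_m\|\ge C^{-1}m^{-\beta}|p_m(x)|.$$

By (19) and the Banach-Steinhaus theorem, there is a function $u\in\mathcal B$ with $|u|\le\frac14$ and

$$\limsup_{m\to\infty}m^{\beta-\delta_m}|\mathcal L_m(u)|=\infty.$$

Take $g=1+u-\int uw$. The bias at $x$ is then $w(x)\mathcal L_m(u)$. At $n=n(m)$ the standard deviation of $\hat f_n(x)$ is at most $C[K_m(x,x)/n]^{1/2}=O(m^{-\beta}\log m)$. By Chebyshev's inequality, $m^{\beta-\delta_m}|\hat f_n(x)-f(x)|$ tends to infinity in probability along a subsequence, and hence a.s. along a further subsequence. Since $n^{\varepsilon_n}r_n\le m^{\delta_m-\beta}$ at $n=n(m)$ for large $m$, part (ii) follows. ∎

## References

1. Akhiezer, N.I.: The Classical Moment Problem. Edinburgh: Oliver and Boyd 1965
2. Aptekarev, A., Denisov, S., Tulyakov, D.: On a problem by Steklov. J. Amer. Math. Soc. **29**, 1117–1165 (2016)
3. Avila, A.: On the Kotani-Last and Schrödinger conjectures. J. Amer. Math. Soc. **28**, 579–616 (2015)
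4. Bessonov, R., Denisov, S.: Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials. J. Funct. Anal. **280**, 109002 (2021)
5. Christ, M., Kiselev, A.: Absolutely continuous spectrum for one-dimensional Schrödinger operators with slowly decaying potentials: some optimal results. J. Amer. Math. Soc. **11**, 771–797 (1998)
6. Deift, P., Killip, R.: On the absolutely continuous spectrum of one-dimensional Schrödinger operators with square summable potentials. Comm. Math. Phys. **203**, 341–347 (1999)
7. Hall, P.: Laws of the iterated logarithm for nonparametric density estimators. Z. Wahrscheinlichkeitstheorie verw. Gebiete **56**, 47–61 (1981)
8. Harris, W.A., Lutz, D.A.: Asymptotic integration of adiabatic oscillators. J. Math. Anal. Appl. **51**, 76–93 (1975)
9. Jitomirskaya, S., Last, Y.: Power-law subordinacy and singular spectra, I. Half-line operators. Acta Math. **183**, 171–189 (1999)
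10. Last, Y., Simon, B.: Eigenfunctions, transfer matrices, and absolutely continuous spectrum of one-dimensional Schrödinger operators. Invent. Math. **135**, 329–367 (1999)
11. Maslov, V.P., Molchanov, S.A., Gordon, A.Ya.: Behavior of generalized eigenfunctions at infinity and the Schrödinger conjecture. Russian J. Math. Phys. **1**, 71–104 (1993)
12. von Neumann, J., Wigner, E.: Über merkwürdige diskrete Eigenwerte. Phys. Z. **30**, 465–467 (1929)
13. Rakhmanov, E.A.: Estimates of the growth of orthogonal polynomials whose weight is bounded away from zero. Math. USSR-Sb. **42**, 237–263 (1982)
14. Remling, C.: The absolutely continuous spectrum of one-dimensional Schrödinger operators with decaying potentials. Comm. Math. Phys. **193**, 151–170 (1998)
15. Simon, B.: Orthogonal Polynomials on the Unit Circle, Parts 1 and 2. Providence: Amer. Math. Soc. 2005
16. Szegő, G.: Orthogonal Polynomials, 4th ed. Providence: Amer. Math. Soc. 1975
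17. Teschl, G.: Jacobi Operators and Completely Integrable Nonlinear Lattices. Providence: Amer. Math. Soc. 2000
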